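# Causal effect on a target population: identification despite missing Gaussian covariates, from control outcomes and a generic polynomial baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a randomized trial is generalized to a target population, unrecorded effect modifiers bias the result. The usual remedy is a sensitivity analysis, in which their strength and their shift are guessed. We show that both can be identified when control outcomes are recorded in the target population. We assume that the missing covariates are Gaussian given the observed ones, and that the outcome noise is Gaussian. We also assume that both populations share a baseline response that is a polynomial of degree $d\ge3$ in the missing covariates, and a conditional treatment effect that is a polynomial of degree at most $d-2$ in them. Among such models that satisfy an explicit nondegeneracy condition, which holds for almost every baseline, the target average treatment effect is point identified. The number of missing covariates may be unknown, and their mean and covariance may differ arbitrarily between the populations. The key step is a theorem in probability: almost every polynomial of degree at least three in $k$ standard Gaussian variables is determined by its law, up to an orthogonal transformation, among all polynomials in $k$ variables. Its proof reduces moments modulo large primes. With finitely many observed strata, known dimension and degree, and generic parameters, we also obtain a root-$n$ asymptotically normal estimator.

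## 1 Introduction

**Context.** The effect measured in a randomized controlled trial (RCT) can be carried over to a target population by adjusting for the effect modifiers whose distribution differs between the two. Often some of these covariates are recorded in neither data set. Colnet, Josse, Varoquaux and Scornet (2022) study this situation in the model

$$Y=g(X)+A\langle\delta,X\rangle+\varepsilon ,\tag{1}$$

with Gaussian noise and Gaussian covariates whose covariance $\Sigma$ is the same in both populations. With $S=1$ marking the trial, they show that adjusting for the observed covariates leaves the bias

$$B=-\delta_{mis}^\top\Big(\mathbb E[X_{mis}]-\mathbb E[X_{mis}\mid S=1]-\Sigma_{mis,obs}\Sigma_{obs,obs}^{-1}\big(\mathbb E[X_{obs}]-\mathbb E[X_{obs}\mid S=1]\big)\Big).\tag{2}$$

The unknown quantities in (2) become sensitivity parameters. The authors suggest, as a question for future work, that outcomes in the observational sample might allow a weaker assumption on the conditional average treatment effect (CATE).

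We ask whether such outcomes can remove the sensitivity parameters altogether. At each value of the observed covariates, the data consist of three distributions on the real line: the outcomes of the trial controls, of the treated, and of the untreated target population. From these one must recover how several hidden variables act and how they have shifted. Means cannot do this. We show that the full distributions can, for almost every polynomial baseline $g$ of degree at least three.

**Prior work.** Sensitivity analyses for generalization include Nguyen et al. (2017), Colnet et al. (2022), and the recent bounds of Asiaee, Pal and Huling (2026) and Asiaee, Pal, Beck and Huling (2026). They take the size of the hidden shift as an input. Other methods draw on additional information, such as proxies (Miao et al., 2018; Xu et al., 2026) or several sites (Boyarsky et al., 2026).

Control outcomes in the target population are classically used to test comparability (Hotz et al., 2005). They yield identification in the changes-in-changes model of Athey and Imbens (2006), where the outcome is monotone in one scalar unobservable. Torous et al. (2024) allow a vector of unobservables by using a vector outcome and cyclical monotonicity. Here the outcome is scalar, the unobservable has any dimension, and no monotonicity is assumed. The principle that leaving the linear Gaussian model can restore identification is familiar from measurement error models (Reiersøl, 1950; Schennach and Hu, 2013).

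The underlying question is whether a polynomial in Gaussian variables can be recovered from its law. For quadratic forms this is classical, since the cumulants give the eigenvalues. Grünbaum (1975) took up the question for cubic forms. Chen et al. (2023) recover quadratic maps, and low-rank maps of higher degree, from the joint law of many output coordinates. We know of no earlier theorem for a single generic polynomial of arbitrary degree and dimension.

Our proof uses the tree expansion of Bass et al. (1982). Reduction modulo primes has been applied to polynomials with vanishing moments (van den Essen et al., 2011; see also Derksen et al., 2017). The idea that such a reduction exposes the classical limit of a differential system appears in Kontsevich (2009).

**Contributions.** Section 2 states the model: conditionally Gaussian missing covariates, Gaussian noise, a polynomial baseline of degree $d\ge3$, and a polynomial CATE of degree at most $d-2$. Section 3 proves that the target effect is identified among the nondegenerate models of this kind (Theorem 1), and that nondegeneracy is generic. Neither a common covariance nor independence from the observed covariates is required. The result rests on Theorem 2, which recovers a polynomial satisfying explicit regularity conditions from its moments. We also find the exact identified set when the restriction on the degree of the CATE is dropped. Section 4 treats estimation with finitely many strata. Proofs are in the appendices.

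## 2 Problem setting: generalizing a causal effect with control outcomes

### 2.1 Notations

A unit has covariates $X=(X_{obs},X_{mis})$, a binary treatment $A$, potential outcomes $Y(0),Y(1)$, and an outcome $Y=Y(A)$. We abbreviate $Z=X_{obs}$. The vector $X_{mis}\in\mathbb R^k$, $k\ge1$, is never recorded.

The RCT provides $n$ independent copies of $(Z,A,Y)$. An independent observational sample provides $m$ independent copies of $(Z,Y(0))$, as when a registry describes patients who have no access to a new treatment. The estimand is the average treatment effect (ATE) in the target population, $\tau=\mathbb E[Y(1)-Y(0)]$, assumed to exist. "Almost every $z$" refers to the target law of $Z$.

The letters $U,V$ denote standard Gaussian vectors, and $\varepsilon$ an independent standard Gaussian variable. The *leading form* of a polynomial is its homogeneous part of highest degree. For complex vectors, $x\cdot y=\sum_i x_iy_i$, and $|x|$ is the usual norm.

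### 2.2 Identifiability (or causal) assumptions

**Assumption 1 (Randomization).** In the RCT, $A$ is independent of $(X_{mis},Y(0),Y(1))$ given $Z$, and $0<\mathbb P(A=1\mid Z)<1$.

**Assumption 2 (Representativity and overlap).** The observational sample is drawn from the target population. The target law of $Z$ is absolutely continuous with respect to its law in the RCT.

### 2.3 Model and hypothesis

**Assumption 3 (Gaussian missing covariates).** In each population, the law of $X_{mis}$ given $Z=z$ is Gaussian with an invertible covariance matrix.

The conditional means and covariances are arbitrary functions of $z$. Those of one population need have no relation to those of the other.

**Assumption 4 (Polynomial responses).** The same functions $g$ and $\tau(\cdot)$ satisfy, in both populations,

$$Y(a)=g(X)+a\,\tau(X)+\varepsilon_a .$$

Given $X$, the noise $\varepsilon_a$ is centered Gaussian. Its variance may be zero, and may depend on $Z$, on $a$ and on the population. For some $d\ge3$ and almost every $z$, the function $g(z,\cdot)$ is a polynomial of degree $d$, and $\tau(z,\cdot)$ is a polynomial of degree at most $d-2$.

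The dependence on $z$ is unrestricted, and a linear CATE is allowed for every $d$. Compared with (1), the assumptions on the covariates and on the CATE are weaker. The assumptions on $g$ are stronger: it must be polynomial in $X_{mis}$ and common to both populations.

## 3 Identification when key covariates are totally unobserved

### 3.1 Situation of interest: three outcome distributions

Fix $z$, and change $X_{mis}$ by an affine map so that it is standard Gaussian in the RCT. In the target population it then has some law $\mathcal N(\Delta,\Gamma)$. In these coordinates put

$$p_0=g(z,\cdot),\qquad p_1=g(z,\cdot)+\tau(z,\cdot),\qquad p_2(u)=p_0(\Delta+\Gamma^{1/2}u).$$

The data reveal the three laws of

$$p_j(U)+\sigma_j\varepsilon,\qquad j=0,1,2,\tag{3}$$

where the $\sigma_j\ge 0$ are unknown. The target effect at $z$ is

$$\psi(z)=\mathbb E[p_1(W)-p_0(W)],\qquad W\sim\mathcal N(\Delta,\Gamma),$$

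and $\tau=\mathbb E[\psi(Z)]$.

Some polynomials must be excluded. In polar coordinates, $u_1^3+u_1u_2^2=r^3\cos\theta$ and $u_1^3-3u_1u_2^2=r^3\cos3\theta$, so these two have the same law. Only the second is harmonic, so no orthogonal map carries one to the other.

**Definition 1 (Regular polynomial).** A real polynomial $p$ of degree $d\ge3$ in $k$ variables, with leading form $f$, is *regular* if:

- **(R1)** $\nabla f(x)\neq0$ for every nonzero $x\in\mathbb C^k$.
- **(R2)** At every nonzero complex solution of $\nabla f(x)=x$, one has $\det(\nabla^2f(x)-I)\ne0$ and $f(x)\ne0$.
- **(R3)** At every complex solution $(u,s)$ of $\nabla p(u)=su$, the $k\times(k+1)$ matrix $(\nabla^2p(u)-sI,\ u)$ has rank $k$.

The points in (R2) are eigenvectors of the symmetric tensor $f$ (Cartwright and Sturmfels, 2013).

**Definition 2 (Nondegenerate model).** A model satisfying Assumptions 1–4 is *nondegenerate* if, for almost every $z$:

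- **(N1)** $p_0,p_1,p_2$ are regular.
- **(N2)** The identity is the only invertible real affine map $\phi$ with $p_0\circ\phi=p_0$.
- **(N3)** The identity is the only orthogonal matrix $O$ with $\deg(p_0\circ O-p_0)\le d-2$.

For one missing covariate and odd $d$, these conditions reduce to $p_j'(0)\ne0$ for $j=0,1,2$. In general, almost every baseline satisfies them.

**Proposition 1 (Nondegeneracy is generic).** Fix $k\ge1$ and $d\ge3$.

1. Among the polynomials of degree at most $d$ in $k$ variables, all those outside some algebraic hypersurface are regular.
2. Fix $z$, the two Gaussian laws, and a CATE of degree at most $d-2$. Then (N1)–(N3) hold for every $g(z,\cdot)$ outside some algebraic hypersurface.
3. Suppose Assumptions 1–2 hold, and Model (1) holds in both populations with jointly Gaussian covariates. Fix $\delta$, the means and the invertible covariance matrices. Then the model is nondegenerate for Lebesgue-almost every polynomial $g$ of degree $d$ in $X$.

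### 3.2 Main result

**Theorem 1 (Identification of the target effect).** Consider two models that satisfy Assumptions 1–4 and generate the same distribution of the data. Mark the quantities of the second with a tilde. Suppose that the first is nondegenerate, and that the second either is nondegenerate or has $\tilde k\le k$.

Then $\tilde k=k$ and $\tilde d=d$. For almost every $z$, there is an orthogonal matrix $O$ such that

$$\tilde p_0=p_0\circ O,\qquad \tilde p_1=p_1\circ O,\qquad O\tilde\Delta=\Delta,\qquad O\tilde\Gamma O^\top=\Gamma .$$

In particular, the two models have the same target ATE, and the same target distribution of the CATE $\tau(X)$.

Thus $\tau$ is identified in the class of all nondegenerate models, with $k$ and $d$ unknown. Only the choice of coordinates for the missing covariates remains undetermined.

**Comment on the sensitivity parameters.** For a nondegenerate instance of Model (1), Theorem 1 identifies the bias (2). It also identifies whether $\Gamma=I$. Equality of the conditional covariances of $X_{mis}$ therefore becomes a property of the observed distribution.

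The proof of $\tilde p_j=p_j\circ O$ for $j=0,1$ uses only the RCT. Hence the trial alone identifies the strength $\operatorname{Var}(\tau(X)\mid Z=z,S=1)$ of the hidden effect modification. The observational outcomes supply the shift.

### 3.3 Recovering a polynomial from its law

**Theorem 2 (A regular polynomial is determined by its moments).** Let $p$ be a regular polynomial in $k$ variables. Let $q$ be a real polynomial of any degree in $l$ variables, and suppose that $l\le k$ or that $q$ is regular. Let $\sigma,\tilde\sigma\ge0$.

If $p(U)+\sigma\varepsilon$ and $q(V)+\tilde\sigma\varepsilon$ have the same moments, then $l=k$, $\tilde\sigma=\sigma$, and $q=p\circ O$ for an orthogonal matrix $O$.

The proof starts from an invariant that needs no regularity. For any polynomial $p$, the equation

$$u=t\,\nabla p(u)$$

has a unique solution $u_p(t)$ that is analytic near $t=0$ and satisfies $u_p(0)=0$.

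**Theorem 3 (An invariant of the law).** Let $p,q$ be real polynomials in any numbers of variables. If $p(U)$ and $q(V)$ have the same moments, then

$$p(u_p(t))=q(u_q(t))\qquad\text{for all $t$ near }0 .$$

Since $p(u_p(t))=p(0)+t|\nabla p(0)|^2+O(t^2)$, the law of $p(U)$ determines, for example, the value of $p$ and the length of its gradient at the origin.

Here is the mechanism. The cumulants of a polynomial in Gaussian variables are sums over connected graphs, and the coefficients of $p(u_p(t))$ are the corresponding sums over trees. For a large prime $\ell$, only the terms coming from trees survive in the $r$-th cumulant of $p(U)^\ell$ modulo $\ell^r$. This gives Theorem 3 (Appendix A).

When $p$ is regular, the algebraic function $p(u_p(t))$ determines the whole curve $\nabla p(u)=su$. The coordinates $u_i$ can be recognized, up to a linear map, by their growth on this curve. The polynomial is then read off from the equation of the curve (Appendix B).

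### 3.4 What if the CATE has a higher degree?

Theorem 2 recovers each trial arm up to its own orthogonal map. The restriction on the degree of the CATE aligns the two. Without it, exactly this ambiguity remains.

**Proposition 2 (Sharp identified set).** Modify Assumption 4 by allowing any polynomial CATE. Fix $z$, and suppose (N1) and (N2) hold there. Among the models with at most $k$ missing covariates that produce the three laws (3), the set of values of $\psi(z)$ is

$$\big\{\mathbb E[p_1(OW)-p_0(W)]:\ O\text{ orthogonal}\big\}.$$

This set is determined by the data and involves no sensitivity parameter.

The bound $d-2$ in Theorem 1 cannot be replaced by $d-1$ when $d$ is even. Indeed, replacing $p_1(u)$ by $p_1(-u)$ preserves (3) and keeps the degree of the CATE at most $d-1$. It changes $\psi(z)$ by $\mathbb E[p_1(-W)-p_1(W)]$, which is generically nonzero when $\Delta\neq0$.

The same replacement applies to a linear or quadratic baseline with a CATE affine in $X_{mis}$. So degree three is the first at which such a CATE is generically identified.

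## 4 Estimation

Suppose that $k$ and $d$ are known, and that $Z$ takes finitely many values, each with positive probability in both populations. The parameter of one stratum is

$$\theta=(p_0,\ p_1-p_0,\ \Delta,\ \Gamma,\ \sigma_0^2,\sigma_1^2,\sigma_2^2)\in\Theta .$$

The set $\Theta$ is defined by $\deg p_0\le d$, $\deg(p_1-p_0)\le d-2$, $\Gamma$ positive definite, and $\sigma_j^2\ge0$. Let $\psi(\theta)$ be the stratum effect. Let $\mathbf m(\theta)\in\mathbb R^{3N}$ list the first $N$ moments of the three laws (3).

**Procedure 1 (Totally unobserved covariates, with control outcomes).**

1. In each stratum, compute the vector $\hat{\mathbf m}$ of empirical moments.
2. Take a point of the closure of $\mathbf m(\Theta)$ nearest to $\hat{\mathbf m}$.
3. If this point equals $\mathbf m(\hat\theta)$ for some $\hat\theta\in\Theta$, put $\hat\psi=\psi(\hat\theta)$. Otherwise put $\hat\psi=0$. Ties are resolved by any measurable rule.
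4. Return the average $\hat\tau_{n,m}$ of the $\hat\psi$, weighted by the stratum frequencies in the observational sample.

**Theorem 4 (Root-$n$ estimation).** There are an integer $N$ and an algebraic hypersurface, both depending only on $(k,d)$, with the following properties.

1. If $\theta$ lies outside the hypersurface, then $\hat\psi$ is a smooth function of $\hat{\mathbf m}$ near $\mathbf m(\theta)$, with value $\psi(\theta)$ at that point.
2. Suppose that Assumptions 1–4 hold in the setting of this section, that every stratum parameter lies outside the hypersurface, and that $m/n\to c\in(0,\infty)$. Then $\sqrt n(\hat\tau_{n,m}-\tau)$ converges in law to a centered Gaussian variable.

The first statement also gives local stability. Suppose a departure from the model moves the $3N$ moments and the true stratum effect by at most a small $\eta$. Then the asymptotic bias of $\hat\psi$ is $O(\eta)$, with a constant depending on $\theta$.

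## Conclusion

Under Assumptions 1–4 and nondegeneracy, outcome distributions contain the information that a sensitivity analysis asks an expert to supply.

1. The trial identifies the number of missing covariates and, up to a change of coordinates, how they modify the effect.
2. Control outcomes in the target population identify the change in their mean and covariance, and hence the target ATE.
3. With finitely many strata, known $(k,d)$ and generic parameters, finitely many moments estimate this effect at the parametric rate.

The identification rests on the Gaussian and polynomial assumptions. We do not exclude a competing model that is both degenerate and of higher dimension. We have no explicit bound on $N$ or on the asymptotic variance, and make no claim about computation or about performance at realistic sample sizes. Homogeneous polynomials fail (R3), so Theorem 2 does not settle the recovery problem for them.

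# Supplementary information

## A Proof of Theorem 3

### A.1 Cumulants and trees

A *graph* $G$ on $\{1,\dots,r\}$ will mean a multigraph, with loops allowed, whose edges are colored by $\{1,\dots,k\}$. It is specified by the multiplicity $\nu_e$ of each colored edge $e$. Let $\alpha_j(G)\in\mathbb N^k$ count the edge ends of each color at vertex $j$, with a loop counting twice. For a polynomial $F$, put

$$w_G(F)=\frac{\prod_{j=1}^r\partial^{\alpha_j(G)}F(0)}{2^{\#\text{loops}}\prod_e\nu_e!}.$$

Gaussian expectation acts on polynomials as $\exp(\tfrac12\nabla\cdot\nabla)$ followed by evaluation at $0$. On a product of $r$ factors this operator is

$$\exp\Big(\tfrac12\sum_j\nabla_j\cdot\nabla_j+\sum_{j<j'}\nabla_j\cdot\nabla_{j'}\Big),$$

where $\nabla_j$ acts on the $j$-th factor. Expanding gives $\mathbb E[F(U)^r]=\sum_Gw_G(F)$. The weights multiply over connected components, so the $r$-th cumulant of $F(U)$ is

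$$\kappa_r(F)=\sum_{G\text{ connected}}w_G(F).\tag{4}$$

Let $T_r(p)$ be the sum of $w_G(p)$ over the colored trees on $\{1,\dots,r\}$. It is a polynomial with integer coefficients in the coefficients of $p$.

Let $R_i(t)$ be the exponential generating series of these weights over rooted trees, where the root carries one additional derivative $\partial_i$. Removing the root leaves an unordered collection of rooted trees of the same kind. By Taylor's formula, $R=t\nabla p(R)$, so $R=u_p$. The same decomposition without the additional derivative gives

$$t\,p(u_p(t))=\sum_{r\ge1}r\,T_r(p)\frac{t^r}{r!}.\tag{5}$$

It therefore suffices to show that the moments determine every $T_r$.

### A.2 A congruence

**Lemma 1.** Let $p=\sum_{|\beta|\le d_0}c_\beta u^\beta$ have indeterminate coefficients, with $d_0\ge2$. For every prime $\ell>d_0$ and every $r\ge1$,

$$\kappa_r(p^\ell)\equiv(-\ell)^{r-1}\,T_r(p)^\ell\pmod{\ell^r\,\mathbb Z[c]}.$$

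*Proof.* Both sides lie in $\mathbb Z[c]$, so we may allow denominators prime to $\ell$. Put $F=p^\ell$. Then

$$F\equiv\sum_\beta c_\beta^\ell u^{\ell\beta}\pmod\ell,\qquad \partial^\alpha F(0)=\alpha!\,[u^\alpha]F ,\tag{6}$$

where $[u^\alpha]F$ is the coefficient of $u^\alpha$. In a nonzero term of (4), we have $|\alpha_j|\le\ell d_0<\ell^2$. So every factorial $h!$ that occurs contains exactly $\lfloor h/\ell\rfloor$ factors of $\ell$.

Divide the multiplicities of a connected graph $G$ by $\ell$ with remainder. This writes $G=\ell G'+G''$, where all multiplicities of $G''$ are below $\ell$. Let $a$ be the number of edges of $G'$, counted with multiplicity, and $b$ the number of vertices touched by $G''$. Put $\beta_j=\alpha_j(G')$ and $\gamma_j=\alpha_j(G'')$.

The denominator of $w_G(F)$ contains exactly $a$ factors of $\ell$. The factor at vertex $j$ is divisible by $\ell^{|\beta_j|}$. If $\gamma_j\neq0$, it is divisible by one further power of $\ell$, for one of two reasons:

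- If some coordinate of $\gamma_j$ is not a multiple of $\ell$, then $\ell$ divides $[u^{\alpha_j}]F$ by (6).
- Otherwise some coordinate of $\gamma_j$ is at least $\ell$, and $\alpha_j!$ contains a further factor $\ell$.

Since $\sum_j|\beta_j|=2a$, the weight $w_G(F)$ is divisible by $\ell^{a+b}$.

Suppose $b\ge1$, and merge the $b$ touched vertices into one. All edges of $G''$ become loops, so the edges of $G'$ connect the resulting $r-b+1$ vertices. Thus $a+b\ge r$, and the term vanishes modulo $\ell^r$.

Suppose $b=0$. Then $G'$ is connected, and $a\ge r$ unless $G'$ is a tree. So only the graphs $G=\ell G'$ with $G'$ a tree remain.

Wilson's theorem gives $(\ell h)!/\ell^h\equiv(-1)^hh!\pmod\ell$. For a tree $G'$, this together with (6) and Fermat's little theorem yields

$$\frac{w_{\ell G'}(F)}{\ell^{r-1}}
=\frac{\prod_j(\ell\beta_j)!\,[u^{\ell\beta_j}]F}{\ell^{r-1}(\ell!)^{r-1}}
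\equiv(-1)^{r-1}\prod_j\beta_j!\,c_{\beta_j}^\ell
\equiv(-1)^{r-1}w_{G'}(p)^\ell\pmod\ell .$$

Sum over the trees, and use that taking $\ell$-th powers is additive modulo $\ell$. ∎

### A.3 Returning to real coefficients

Let $d_0\ge2$ bound the degrees of $p$ and $q$, and let $\mathcal R\subset\mathbb R$ be the ring generated by their coefficients. Fix $r$, and put $\xi=T_r(p)-T_r(q)\in\mathcal R$.

Equality of moments gives $\kappa_r(p^\ell)=\kappa_r(q^\ell)$ for every $\ell$. By Lemma 1,

$$\xi^\ell\in\ell\,\mathcal R\qquad\text{for every prime }\ell>d_0 .\tag{7}$$

Suppose $\xi\neq0$. Then $\mathcal R[1/(\xi\,d_0!)]$ is a nonzero finitely generated $\mathbb Z$-algebra. By the Nullstellensatz over $\mathbb Z$, its quotient by a maximal ideal is a finite field. The characteristic $\ell$ of this field exceeds $d_0$, and $\xi$ is invertible in it. This contradicts (7).

Hence $T_r(p)=T_r(q)$ for all $r$, and (5) proves Theorem 3. ∎

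## B Proof of Theorem 2

We use two classical facts.

**Fact 1** (Bézout; Macaulay, 1916). Let $F_1,\dots,F_k\in\mathbb C[x_1,\dots,x_k]$ have degree $e$, and suppose their leading forms have no common nonzero root. Then the $F_i$ have exactly $e^k$ common zeros, counted with multiplicity. If these zeros are all simple, every polynomial $H$ vanishing on them can be written $H=\sum_i a_iF_i$ with $\deg a_i\le\deg H-e$.

**Fact 2** (Bézout's inequality; Fulton, 1998, Example 12.3.1). Over an algebraically closed field, the common zero set in $\mathbb P^k$ of $k$ nonzero forms of degree $e$ has at most $e^k$ irreducible components.

### B.1 The curve of a regular polynomial

Let $p$ be regular of degree $d$, with leading form $f$. Put $D=(d-1)^k$ and

$$\mathcal C=\{(u,s)\in\mathbb C^{k+1}:\nabla p(u)=su\}.$$

By (R3), $\mathcal C$ is a smooth affine curve. By (R1) and Fact 1, every fiber of $s$ has $D$ points, counted with multiplicity.

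By (R1), (R2) and Fact 1, the system $\nabla f(x)=x$ has exactly $D$ solutions $x^1=0,x^2,\dots,x^D$, all simple. The solution $0$ is simple because $d\ge3$.

The substitution $s=\rho^{d-2}$, $u=\rho x$ turns the equation of $\mathcal C$ into $\nabla f(x)-x+O(1/\rho)=0$. By the implicit function theorem, for large $|\rho|$ the fiber over $s=\rho^{d-2}$ consists of the $D$ distinct points

$$u^j(\rho)=\rho\,(x^j+o(1)),\qquad j=1,\dots,D.\tag{8}$$

The first of them is $u_p(1/s)$.

Give each $u_i$ weight $1$, and give $s$ weight $d-2$. The weight of a polynomial is the largest weight of its monomials.

**Lemma 2.**

1. Let $e\ge0$. If $H\in\mathbb C[u,s]$ is $O(\rho^e)$ on every branch (8) as $\rho\to+\infty$, then $H$ agrees on $\mathcal C$ with a polynomial of weight at most $e$.
2. No nonzero polynomial in $u$ of degree at most $d-1$ vanishes on $\mathcal C$.
3. The curve $\mathcal C$ is irreducible.
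4. Its function field is $K=\mathbb C(s,p(u))$, and $[K:\mathbb C(s)]=D$.

*Proof.* (1) Let $H_w$ be the part of $H$ of highest weight $w$, and suppose $w>e$. On the $j$-th branch, $H=\rho^w(H_w(x^j,1)+o(1))$. So $H_w(x,1)$ vanishes at every $x^j$. By Fact 1,

$$H_w(x,1)=\sum_i a_i(x)\,(\partial_if(x)-x_i),\qquad \deg a_i\le w-(d-1).$$

Modulo $d-2$, all monomials of $H_w(x,1)$ have degree $w$, and all those of $\partial_if-x_i$ have degree $d-1$. We may therefore discard from $a_i$ every monomial whose degree is not congruent to $w-(d-1)$. Restoring the powers of $s$ gives

$$H_w(u,s)=\sum_iA_i(u,s)\,(\partial_if(u)-su_i),\tag{9}$$

where every monomial of $A_i$ has weight $w-(d-1)$. Subtracting $\sum_iA_i(\partial_ip-su_i)$ from $H$ lowers its weight without changing it on $\mathcal C$. Repeat until the weight is at most $e$.

(2) The leading form $H_w$ of such a polynomial vanishes at every $x^j$, so it satisfies (9). Since $w\le d-1$, the $A_i$ are constants. The coefficient of $s$ in (9) gives $\sum_iA_iu_i=0$. Hence $H_w=0$, a contradiction.

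(3) The irreducible components of a smooth curve are disjoint. The indicator of one component is therefore the restriction of a polynomial. It is bounded, so it is constant by (1) with $e=0$.

(4) The degree is $D$ by (8). As $\rho\to\infty$, the value $p(u^1(\rho))$ stays bounded. For $j\ge2$, the value $p(u^j(\rho))\sim f(x^j)\rho^d$ is unbounded, by (R2). So the map $(u,s)\mapsto(s,p(u))$ has infinitely many fibers in $\mathcal C$ consisting of a single point. All but finitely many of its nonempty fibers have $[K:\mathbb C(s,p(u))]$ points, so this degree is one. ∎

### B.2 Comparison with the second polynomial

It suffices to treat $l\le k$. If $q$ is regular and $l>k$, that case with the roles exchanged gives a contradiction. Regard $q$ as a polynomial in $k$ variables.

**Step 1: the degrees agree.** A real polynomial $F$ of degree $e\ge1$ satisfies $\|F(U)\|_{L^{2r}}\asymp r^{e/2}$ as $r\to\infty$. The upper bound follows from $|F(u)|\le C(1+|u|)^e$.

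For the lower bound, choose a unit vector $\omega$ at which the leading form is nonzero. For large $r$, we have $|F|\ge c\,r^{e/2}$ on the unit ball centered at $\sqrt r\,\omega$, and this ball has probability at least $c\exp(-r)$. Equality of moments therefore gives $\deg q=d$.

**Step 2: the function fields agree.** Write $u=u_p(t)$, $v=u_q(t)$ and $s=1/t$. Apply Theorem 3 to $p+\sigma u_0$ and $q+\tilde\sigma u_0$, where $u_0$ is an additional variable. This gives

$$p(u)+\sigma^2t=q(v)+\tilde\sigma^2t.\tag{10}$$

The arc $(u_p(t),1/t)$ is Zariski dense in the irreducible curve $\mathcal C$. We may therefore identify $K$ with a field of meromorphic germs at $t=0$. Put $K'=\mathbb C(s,v)$. By (10) and Lemma 2(4), $K\subset K'$.

The vector $v$ solves the system $\nabla q(v)-sv=0$, whose coefficients lie in $\mathbb C(s)$. Its Jacobian determinant there is $(-s)^k(1+O(t))\ne0$. So $v$ is an isolated solution, and is algebraic over $\mathbb C(s)$. Its $[K':\mathbb C(s)]\ge D$ conjugates are distinct isolated solutions.

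Homogenize each equation to degree $d-1$, and apply Fact 2 over the algebraic closure of $\mathbb C(s)$. There must be exactly $D$ conjugates, so $K'=K$. There can be no other component, and in particular no solution at infinity. This means that the leading form of $q$ satisfies (R1).

**Step 3: $v$ is linear in $u$.** By (R1) for $q$, we have $|\nabla q(y)|\ge c|y|^{d-1}$ for large $|y|$. So every complex solution of $\nabla q(y)=sy$ satisfies

$$|y|\le C(1+|s|)^{1/(d-2)} .\tag{11}$$

The coordinates of $v$ are rational functions on $\mathcal C$, and $v$ satisfies (11) wherever it is defined. Since $\mathcal C$ is smooth, these functions have no poles on it. They are therefore restrictions of polynomials.

By (11) and Lemma 2(1) with $e=1$,

$$v=Mu+a+bs$$

for a complex matrix $M$ and vectors $a,b$. As $t\to0$, both $u$ and $v$ tend to zero while $s\to\infty$. Hence $a=b=0$.

For real $t$, the vectors $u$ and $v$ are real. So $(M-\overline M)u$ vanishes on $\mathcal C$, and $M$ is real by Lemma 2(2).

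**Step 4: the polynomials agree.** By (10), on $\mathcal C$,

$$\sigma^2-\tilde\sigma^2=s\,\big(q(Mu)-p(u)\big).$$

The fiber $s=0$ is nonempty, so $\sigma=\tilde\sigma$ and $p(u)=q(v)$.

Since $u=t\nabla p(u)$, we have

$$\frac{d}{dt}\Big(t\,p(u)-\tfrac12u\cdot u\Big)=p(u).$$

The same identity holds for $q$ and $v$, and both expressions in parentheses vanish at $t=0$. Thus $u\cdot u=v\cdot v=Mu\cdot Mu$ on $\mathcal C$. Since $2\le d-1$, Lemma 2(2) gives $M^\top M=I$.

Finally, on $\mathcal C$,

$$\nabla(q\circ M)(u)=M^\top\nabla q(v)=sM^\top v=su=\nabla p(u).$$

Both ends are polynomials in $u$ of degree at most $d-1$, so they are equal everywhere by Lemma 2(2). Also $p(0)=q(0)$ by (10). Hence $q\circ M=p$, and we take $O=M^\top$.

The leading form of $q$ satisfies (R1), so it involves all $k$ variables. Thus $l=k$. ∎

## C Proofs for the missing covariate setting

### C.1 Proof of Proposition 1

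Consider the additional property

- **(R4)** The complex critical points of $p$ are simple and have distinct critical values.

By Chevalley's theorem, each of (R1)–(R4) defines a constructible set of complex coefficient vectors. A constructible set of positive Lebesgue measure contains the complement of a hypersurface. Its real points then contain the complement of a real algebraic hypersurface. So it suffices to show that these sets have positive measure.

*Conditions (R1), (R2), (R4).* Together they define an open set, by Fact 1 and the implicit function theorem. To see that it is nonempty, take

$$p(u)=\sum_ia_i(u_i^d-d\,u_i),$$

with positive $a_1,\dots,a_k$ increasing sufficiently fast. Condition (R1) is clear.

A solution of $\nabla f(x)=x$ has $x_i=0$ or $d\,a_ix_i^{d-2}=1$ in each coordinate. The matrix $\nabla^2f-I$ is then diagonal, with entries $-1$ or $d-2$. By Euler's identity, $f(x)=x\cdot x/d$. This is nonzero for $x\ne0$, because the first nonzero coordinate dominates. So (R2) holds.

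The critical points are the vectors $\zeta$ with $\zeta_i^{d-1}=1$, and they are simple. Their values $(1-d)\sum_ia_i\zeta_i$ are distinct. So (R4) holds.

*Condition (R3).* Fix the nonlinear part $\bar p$ of $p$. Condition (R3) says that $-\nabla p(0)$ is a regular value of $(u,s)\mapsto\nabla\bar p(u)-su$. By Sard's theorem, this holds for almost every linear part. Fubini's theorem completes the proof of part 1.

*Condition (N1).* The maps from $g(z,\cdot)$ to $p_0,p_1,p_2$ are affine bijections of the space of polynomials of degree at most $d$. So (N1) is generic by part 1.

*Condition (N2).* Suppose $p_0$ satisfies (R1) and (R4). By Fact 1, no nonzero affine function vanishes on all its critical points, since $1<d-1$. They therefore span $\mathbb C^k$ affinely. An invertible affine map preserving $p_0$ permutes the critical points and preserves their values. It fixes each of them, so it is the identity.

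*Condition (N3).* An orthogonal $O$ as in (N3) preserves the homogeneous parts of $p_0$ of degrees $d$ and $d-1$. Apply the Laplacian repeatedly to the part of even degree until a quadratic form $u^\top Qu$ remains. Do the same to the other part until a linear form $b\cdot u$ remains.

Then $O$ commutes with $Q$ and fixes $b$. So $O=I$ whenever $\det(b,Qb,\dots,Q^{k-1}b)\ne0$. This determinant is a nonzero polynomial in the coefficients, since sums of pure powers realize any diagonal $Q$ and any $b$. This proves part 2.

For part 3, fix $z$. The restriction $g\mapsto g(z,\cdot)$ is linear and surjective, so the polynomials $g$ that fail at $z$ form a null set. Fubini's theorem concludes. ∎

### C.2 Proof of Theorem 1 and Proposition 2

By Assumptions 1 and 2, the two models share the three laws (3) for almost every $z$. Theorem 2 gives $\tilde k=k$ and $\tilde p_j=p_j\circ O_j$ for orthogonal matrices $O_0,O_1,O_2$. In particular $\tilde d=d$.

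The two expressions for $\tilde p_2$ give

$$p_0\big(O_0\tilde\Delta+O_0\tilde\Gamma^{1/2}u\big)=p_0\big(\Delta+\Gamma^{1/2}O_2u\big).$$

By (N2), the two affine maps coincide. Hence $O_0\tilde\Delta=\Delta$ and $O_0\tilde\Gamma O_0^\top=\Gamma$. It follows that

$$\tilde\psi(z)=\mathbb E\big[p_1(O_1O_0^\top W)-p_0(W)\big].$$

So far the degree of the CATE has not been used. Conversely, replacing $p_1$ by $p_1\circ O$ preserves (3) for every orthogonal $O$. This proves Proposition 2.

Under Assumption 4, both $p_1-p_0$ and $\tilde p_1-\tilde p_0$ have degree at most $d-2$. Therefore $p_0\circ O_1-p_0\circ O_0$ has degree at most $d-2$, and (N3) gives $O_1=O_0$. The CATE thus has the same target law given $Z=z$ in both models. Integrating over the target law of $Z$ proves Theorem 1. ∎

## D Proof of Theorem 4

**Choice of $N$.** For polynomials $p,q$ of degree at most $d$ in $k$ variables, consider the differences

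$$\mathbb E(p(U)+\sigma\varepsilon)^r-\mathbb E(q(U)+\tilde\sigma\varepsilon)^r,\qquad r\ge1.$$

They are polynomials in the coefficients and in $\sigma^2,\tilde\sigma^2$. By Hilbert's basis theorem, the ideal they generate is generated by the first $N$ of them, for some $N\ge2$. Equality of $N$ moments then implies equality of all moments.

**Choice of the hypersurface.** The maps $\mathbf m$ and $\psi$ are polynomial in $\theta$. Exclude the parameters at which one of (N1)–(N3) fails, $p_2$ fails (R4), some $\sigma_j$ vanishes, or the differential of $\mathbf m$ has less than its maximal rank.

The excluded set is semialgebraic, and it is null by Appendix C.1 and Fubini's theorem. It is therefore contained in an algebraic hypersurface. Fix $\theta$ outside this hypersurface.

**Convergence of moments implies convergence of parameters.** An orthogonal change of the hidden coordinates acts on $\Theta$ and preserves $\mathbf m$ and $\psi$. We claim that if $\mathbf m(\theta_\nu)\to\mathbf m(\theta)$, then $\theta_\nu$ approaches the orbit of $\theta$.

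Bounded second moments bound the coefficients of $p_{j,\nu}$ and the variances $\sigma_{j,\nu}^2$. Pass to a subsequence along which they converge. By Theorem 2, the limiting polynomials have the form $p_j\circ O_j$.

Put $\phi_\nu(u)=\Delta_\nu+\Gamma_\nu^{1/2}u$, so that $p_{2,\nu}=p_{0,\nu}\circ\phi_\nu$. As in Appendix C.1, the polynomial $p_2\circ O_2$ has $k+1$ affinely independent simple critical points. These are limits of critical points of $p_{2,\nu}$.

The map $\phi_\nu$ sends the latter to critical points of $p_{0,\nu}$. Those are uniformly bounded, because $p_0\circ O_0$ satisfies (R1). Hence the $\phi_\nu$ are bounded.

Any limit $\phi$ satisfies $p_0\circ O_0\circ\phi=p_2\circ O_2$. It is invertible, because $p_2$ satisfies (R1). So a further subsequence of $\theta_\nu$ converges within $\Theta$, and the argument of Appendix C.2 places the limit in the orbit of $\theta$. This proves the claim.

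**Smoothness and asymptotic normality.** By the constant rank theorem, $\mathbf m$ maps a small neighborhood of $\theta$ onto an embedded submanifold $\mathcal M$ and has a smooth local section. By Appendix C.2, $\psi$ is constant on each fiber of $\mathbf m$ over $\mathcal M$. It therefore defines a smooth function $\Psi$ on $\mathcal M$.

By the claim, the closure of $\mathbf m(\Theta)$ coincides with $\mathcal M$ near $\mathbf m(\theta)$. The nearest-point projection $\pi$ onto $\mathcal M$ is smooth near that point, and $\hat\psi=\Psi(\pi(\hat{\mathbf m}))$ there. This proves part 1.

All outcome moments are finite. The empirical moments in all strata and arms, together with the stratum frequencies, are therefore jointly asymptotically normal at rate $\sqrt n$. The delta method gives part 2. ∎
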